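# Exploration in Action Space without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vemula, Sun and Bagnell showed that, in online linear regression, random search in action space has a regret bound free of the input dimension, while the corresponding bound for random search in parameter space grows with it. We give a shorter, self-contained proof of their theorem, for the same algorithms and the same parameter settings. Expanding one square shows that both kinds of random search follow the true gradient in expectation, and expanding a second square bounds the regret of all three algorithms in the theorem. The proof needs no smoothed losses, no Stokes' theorem and no Lipschitz approximation.

## I. Introduction

In their study of when a learner should perturb its actions rather than its parameters, Vemula, Sun and Bagnell [1] drew the following lesson from online linear regression. With $d$ features and $T$ rounds, gradient descent has regret $O(\sqrt T)$, random search in parameter space has regret $O(\sqrt d\,T^{3/4})$, and random search in action space has regret $O(T^{3/4})$. The last two bounds also appear in [2].

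Their proof follows Flaxman, Kalai and McMahan [3]. It replaces each loss by a smoothed loss and identifies the expected update with the gradient of that surrogate, which in $d$ dimensions rests on Stokes' theorem. It then cites a regret lemma and returns to the original loss through a Lipschitz estimate. This is done once for each kind of exploration, and the bound for gradient descent is cited from Zinkevich [4]. Such tools remain standard for general convex losses: Lattimore [5, Ch. 5] works with a surrogate, and the recent analysis of He and Zhang [6] uses the divergence theorem.

We show that the theorem follows directly from two older and more elementary ideas. The first is that a one-point gradient estimate is exactly unbiased on a quadratic. Shamir [7], whose work is the closest to our argument, used this for stochastic optimization of a fixed strongly convex quadratic, and it also appears in bandit control [8]. The second is to track the squared distance to the best predictor, as in [9, 4] and, in expectation, [3]. Direct moment calculations were also used by Werfel, Xie and Seung [10] to compare weight and node perturbation on random inputs. Our contribution is to combine these ideas into one short calculation that covers the whole theorem.

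## II. The Structure of the Square Loss

Smoothing explains what a one-point estimate measures when the loss is an arbitrary convex function. *What does it measure when the loss is a square?*

Let $r$ be the current residual and $x$ the feature vector. Either kind of exploration shifts the residual by a random amount $\delta s$, and multiplies the observed loss by a random vector $v/\delta$. The resulting direction is

$$
\frac{(r+\delta s)^2}{\delta}\,v=\frac{r^2}{\delta}\,v+2r\,sv+\delta s^2v. \tag{1}
$$

Reversing the perturbation changes the sign of both $s$ and $v$, so the first and last terms average to zero. Both algorithms satisfy $\mathbb E[sv]=x$, so the middle term averages to $2rx$, the exact gradient. The only relevant difference between the two methods is the size of $s$ and $v$. In particular, $\|v\|$ equals $d$ in parameter space and $\|x\|$ in action space.

## III. Regret Bounds

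### A. Linear Regression

Appendix A turns Eq. 1 into all three bounds, for every dimension, horizon and initial predictor, and with no statistical assumption on the data. As in [1], average regret $\epsilon$ is therefore reached after $O(d^2/\epsilon^4)$ rounds in parameter space and $O(1/\epsilon^4)$ rounds in action space. The proof cites no regret bound and no lemma on gradient estimation.

### B. Constants

The analysis in [1] allows factors independent of $d$ and $T$ to be omitted, and [2] states the bounds in $O(\cdot)$ notation. The theorem has to be read in this way, since all three inequalities fail if their leading constants are taken to be exactly $1$ (Appendix B).

We make the omitted factors explicit. For the two random search methods, the argument in [1] leads to the constant $2\sqrt2$, for small $\delta$ and through a lemma that starts the learner at the origin. In that situation our constant is $3/\sqrt2$, which is smaller.

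## IV. Conclusion

For the square loss, exploration in parameter space and in action space are both gradient descent with unbiased noise. The regret theorem of [1] then reduces to a second-moment bound, in which the dimension enters only through the length of the vector that multiplies the observed loss.

## Appendix

### A. Algorithms and Analysis for Linear Regression

Fix any sequence $(x_t,y_t)\in\mathbb R^d\times\mathbb R$, with rounds numbered $t=1,\dots,T$ as in [2], and let $\ell_t(w)=(w^\top x_t-y_t)^2$. The learner keeps a predictor $w_t$ in a closed convex set $\mathbb W\subseteq\mathbb R^d$, starting from any $w_1\in\mathbb W$. Write $r_t=w_t^\top x_t-y_t$ for its residual and $\Pi$ for Euclidean projection onto $\mathbb W$. The three algorithms of [1] are as follows, with all random draws independent.

**Algorithm 1 (Online Gradient Descent).** The learner sees $x_t$ and $y_t$, and sets
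$$w_{t+1}=\Pi(w_t-\mu_t r_tx_t).$$

**Algorithm 2 (Random Search in Parameter Space).** The learner draws $u_t$ uniformly from the unit sphere, sees only the loss of $w_t+\delta u_t$, and sets
$$w_{t+1}=\Pi\Big(w_t-\mu\,\frac d\delta\,(r_t+\delta u_t^\top x_t)^2\,u_t\Big).$$

**Algorithm 3 (Random Search in Action Space).** The learner draws $e_t$ uniformly from $\{-1,1\}$, sees $x_t$ and the loss of the prediction $w_t^\top x_t+\delta e_t$, and sets
$$w_{t+1}=\Pi\Big(w_t-\mu\,\frac1\delta\,(r_t+\delta e_t)^2\,e_tx_t\Big).$$

Let $W,X,C>0$ satisfy $\|w\|\le W$, $\|x_t\|\le X$ and $|w^\top x_t-y_t|\le C$ for all $w\in\mathbb W$ and all $t$. As in [1], the regret is

$$
R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(w_t)\Big]-\min_{w\in\mathbb W}\sum_{t=1}^T\ell_t(w).
$$

The parameter $L$ below is a Lipschitz constant of the losses in [1]. Here it may be any positive number.

**Theorem.** *Let $d,T\ge1$. Algorithm 1, run with $\mu_t=\frac{W}{CX\sqrt t}$, satisfies*

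$$
R_T\le 6\,WCX\sqrt T. \tag{2}
$$

*Algorithm 2, run with $\mu=\frac{W\delta}{d(C^2+X^2)\sqrt T}$ and $\delta=T^{-1/4}\sqrt{\frac{Wd(C^2+X^2)}{2L}}$, satisfies*

$$
R_T\le 3\sqrt2\,\kappa\,\sqrt{Wd(C^2+X^2)L}\;T^{3/4}, \tag{3}
$$

*where $\kappa=1$ if $\delta\le1$, and $\kappa=\max\{1,CX/L\}$ otherwise.*

*Algorithm 3, run with $\mu=\frac{W\delta}{(C^2+1)X\sqrt T}$ and $\delta=T^{-1/4}\sqrt{\frac{W(C^2+1)X}{2C}}$, satisfies*

$$
R_T\le 3\sqrt2\,\sqrt{W(C^2+1)XC}\;T^{3/4}. \tag{4}
$$

*If $w_1=0$, the right sides of Eqs. 3 and 4 may be halved.*

*Proof.* Consider any update $w_{t+1}=\Pi(w_t-\eta_tg_t)$ with fixed nonincreasing steps $\eta_t>0$ and $\mathbb E[g_t\mid w_t]=2r_tx_t=\nabla\ell_t(w_t)$. Let $w^*$ attain the minimum in $R_T$, and put $a_t=\mathbb E\|w_t-w^*\|^2\le4W^2$. Projection onto $\mathbb W$ does not increase the distance to $w^*$. Expanding the square and then using convexity of $\ell_t$ gives

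$$
\begin{aligned}
a_{t+1}&\le a_t-2\eta_t\,\mathbb E\big[\nabla\ell_t(w_t)^\top(w_t-w^*)\big]+\eta_t^2\,\mathbb E\|g_t\|^2\\
&\le a_t-2\eta_t\,\mathbb E\big[\ell_t(w_t)-\ell_t(w^*)\big]+\eta_t^2\,\mathbb E\|g_t\|^2.
\end{aligned}
$$

Divide by $2\eta_t$ and sum over $t$. Since

$$
\sum_{t=1}^T\frac{a_t-a_{t+1}}{\eta_t}\le\frac{a_1}{\eta_1}+\sum_{t=2}^Ta_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac{4W^2}{\eta_T},
$$

we obtain

$$
R_T\le\frac{4W^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_t\,\mathbb E\|g_t\|^2. \tag{5}
$$

If the steps are constant and $w_1=0$, only the term $a_1/\eta_1\le W^2/\eta_T$ remains above, so the $4$ in Eq. 5 becomes $1$.

*Algorithm 1.* Take $g_t=2r_tx_t$ and $\eta_t=\mu_t/2$. Then $\|g_t\|\le2CX$, and Eq. 5 gives

$$
R_T\le4WCX\sqrt T+WCX\sum_{t=1}^Tt^{-1/2}\le6WCX\sqrt T.
$$

*Algorithms 2 and 3.* Both have $\eta_t=\mu$ and $g_t=(r_t+\delta s_t)^2v_t/\delta$, with $|s_t|\le S$ and $\|v_t\|\le V$ as in the table. The last column records the constant $\Lambda$ used to set $\delta$.

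| | $s_t$ | $v_t$ | $S$ | $V$ | $\Lambda$ |
|---|---|---|---|---|---|
| Algorithm 2 | $u_t^\top x_t$ | $d\,u_t$ | $X$ | $d$ | $L$ |
| Algorithm 3 | $e_t$ | $e_tx_t$ | $1$ | $X$ | $C$ |

The pair $(s_t,v_t)$ is independent of $w_t$ and has the same law as $(-s_t,-v_t)$. Also $\mathbb E[s_tv_t]=x_t$, because $e_t^2=1$ and $\mathbb E[u_tu_t^\top]=I/d$ (this matrix is rotation invariant and has trace $1$). By Eq. 1, $\mathbb E[g_t\mid w_t]=2r_tx_t$, so Eq. 5 applies.

With $K=V(C^2+S^2)$, the parameters of both algorithms satisfy

$$
\mu=\frac{W\delta}{K\sqrt T},\qquad
B:=\frac{WK\sqrt T}{2\delta}=\Lambda\delta T=\sqrt{\frac{WK\Lambda}{2}}\;T^{3/4}.
$$

Eqs. 3 and 4 thus both read $R_T\le6\kappa B$, where we set $\kappa=1$ for Algorithm 3. The odd moments of $s_t$ vanish, so

$$
\mathbb E\|g_t\|^2\le\frac{V^2}{\delta^2}\,\mathbb E(r_t+\delta s_t)^4\le\frac{V^2}{\delta^2}\big(C^4+6C^2\delta^2S^2+\delta^4S^4\big).
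$$

If $\delta\le1$, the bracket is at most $C^4+6C^2S^2+S^4\le2(C^2+S^2)^2$. If $\delta S\le C/3$, it is at most $2C^4$. Either way $\mathbb E\|g_t\|^2\le2K^2/\delta^2$, and Eq. 5 gives

$$
R_T\le\frac{4W^2}{2\mu}+\frac{\mu TK^2}{\delta^2}=4B+2B,
$$

which improves to $B+2B$ when $w_1=0$. In the remaining case, $\delta>1$ and $C<3\delta S$, the trivial bound suffices:

$$
R_T\le C^2T\le3CS\,\delta T=3\,\frac{CS}{\Lambda}\,B\le3\kappa B. \qquad\blacksquare
$$

### B. Analysis of the Constants

This section is not used in the proof. It shows that the leading factors in the theorem cannot simply be deleted.

*The leading constants cannot be $1$.* Take $d=T=1$, $\mathbb W=[-2,2]$, $w_1=-2$, $x_1=1/2$ and $y_1=2$, with $W=2$, $X=1$ and $C=L=3$. The further conditions listed in [1] also hold, with label bound $Y=2$: on $\mathbb W$ we have $|\ell_1'|\le CX=L\le(WX+Y)X$. All three algorithms have regret $9-1=8$. With leading constant $1$, the three bounds would be $6$, $\sqrt{60}$ and $\sqrt{60}$, each less than $8$.

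*The factor $\kappa$ is one that [1] allows to be omitted.* It equals $1$ when $\delta<1$, which is the range treated by the proof in [1], and it equals $1$ at every horizon when $L\ge CX$. Moreover, if the losses are $L$-Lipschitz on $\mathbb W$, the last case of the proof may instead use $R_T\le2WLT\le2WB$. Eq. 3 then holds with $\kappa=\max\{1,W\}$, which is independent of $d$ and $T$.

*Some such factor is necessary.* Take $d=2$, $\mathbb W=\{0\}\times[-W,W]$ with $W\ge2$, and $y_t=0$. Let $x_t=(1,0)$ in odd rounds and $x_t=(0,1/W)$ in even rounds. We may take $C=X=1$ and Lipschitz constant $L=2/W$, so that $\delta^2=W^2/\sqrt T$.

In an odd round with $u_t=(\cos\theta,\sin\theta)$, the second coordinate of the step $\mu g_t$ in Algorithm 2 is $W^3\cos^2\theta\sin\theta/(2T)$. Fix an even $T$ and let $W\to\infty$. With probability tending to $1$, this coordinate exceeds $2W$ in absolute value, so the next iterate is an endpoint of $\mathbb W$ and has loss $1$. The predictor $0$ has no loss, and hence $R_T\to T/2$. On the other hand,

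$$
\sqrt{Wd(C^2+X^2)L}\;T^{3/4}=\sqrt8\,T^{3/4}.
$$

Since $T$ can be arbitrarily large, no absolute constant can replace $3\sqrt2\,\kappa$ in Eq. 3.
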